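\documentclass[journal]{IAENGtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Lower bounds for inference of deterministic multitape automata and read-once branching programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\pagestyle{empty}
\thispagestyle{empty}

\begin{abstract}
This paper studies what it costs a learner not to know the order in which a deterministic machine reads its input. Deterministic two-tape automata, which cover locally prefix-preserving transducers, can be learned with queries in polynomial time. So can ordered binary decision diagrams whose variable order is given. We prove that, without the order, these diagrams are PAC learnable with membership queries in polynomial time if and only if arbitrary branching programs are. If pseudorandom functions exist in $\mathrm{NC}^1$, then read-once branching programs, even ordered ones of width $11$, cannot be learned in polynomial time from membership and equivalence queries, whatever efficiently evaluable hypotheses are used. Under the same assumption, the degree of the polynomial needed to learn deterministic $k$-tape automata is $\Theta(k)$. Unconditionally, exact learning of ordered programs of fixed width at least $5$ on $N$ variables with read-once hypotheses requires, for infinitely many $N$, either $2^{\Omega(\sqrt N)}$ queries or hypotheses of that size. This is optimal up to a factor $O(\sqrt{\log N})$ in the exponent.
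\end{abstract}

\begin{IAENGkeywords}
multitape automata, transducers, read-once branching programs, membership queries, grammatical inference
\end{IAENGkeywords}

\IAENGpeerreviewmaketitle

\section{Introduction}

\IAENGPARstart{D}{eterminism} is the assumption behind the classical inference algorithms RPNI~\cite{RPNI}, OSTIA~\cite{OSTIA} and $L^*$~\cite{Angluin87}. Mendoza-Drosik~\cite{MD} proposed to weaken it to local preservation of prefixes. Under that condition, two transitions leaving a reachable state on the same letter have outputs neither of which is a prefix of the other. The run on a pair of strings can then be followed by a deterministic two-tape automaton~\cite{RS} (see~\cite{BFR} for more general conversions of this kind). The learner faces a deterministic machine that reads every symbol once, but in an order that is not known in advance. This paper asks whether such determinism is enough for efficient inference.

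Several results suggest that it is, once queries are allowed. Yokomori~\cite{Yokomori} learned deterministic two-tape automata in polynomial time. At the other extreme, machines with many tapes of one bit each are read-once branching programs. Polynomial algorithms are known for their subclasses of decision trees~\cite{Bshouty} and of programs in which each variable labels a single node~\cite{RW}. Gavald\`a and Guijarro~\cite{GG} learned ordered binary decision diagrams with a given order. Their negative results for an unknown order concern learners that must output such a diagram. Likewise, the hardness result of~\cite{BDGT} for algebraic programs concerns finding a good order. Angluin and Kharitonov~\cite{AK} obtained hardness for arbitrary hypotheses, but their machines are nondeterministic or read some symbols repeatedly. To our knowledge, the learnability with queries of read-once branching programs, and of ordered diagrams with an unknown order, has remained open.

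We answer both questions negatively, assuming pseudorandom functions in $\mathrm{NC}^1$. Under that assumption we also show that the degree of the polynomial in Yokomori's result must grow linearly with the number of tapes. For learners with read-once hypotheses we prove nearly matching bounds without any assumption.

The starting point is the reduction of Pitt and Warmuth~\cite{PW}, which replaces repeated reading by repeated copies of the input. Membership queries defeat it, because the learner can make the copies disagree. The remedy in~\cite{AK} is to let the target compare all copies, which a deterministic read-once machine cannot in general do. Our machine compares the copies only inside secret random groups. It accepts many inconsistent inputs, but each fixed one is accepted with so small a probability that the learner is unlikely to find any.

\section{Assumptions}

A \emph{deterministic $k$-tape automaton} reads $k$ binary strings, each followed by an end marker. It has one accepting state, which has no transitions. Every other state names a tape, consumes the next symbol of that tape, and has at most one transition for each symbol. An input is accepted if the accepting state is reached with all tapes consumed. We write $n$ for the number of states and $L$ for a bound on the length of each tape in the examples. The automaton can also be viewed as a total transducer with $k$ inputs and one output bit.

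A \emph{program} of width $w$ on variables $x_1,\dots,x_\ell$ has $w$ states, an initial state, a set of accepting states and a sequence of steps. Each step names a variable and has its own table, which gives the next state from the current state and the value of that variable. The size is the width times the number of steps. A program is \emph{ordered} if it reads each variable exactly once. Ordered programs are ordered binary decision diagrams in layered form. The learner is never told the order.

A general \emph{branching program} is an acyclic decision graph, and it is \emph{read-once} if no path tests a variable twice. One with $s$ nodes becomes a program of width $s$ with at most $s$ steps, by treating one node per step in topological order. A \emph{nondeterministic read-once program} is an acyclic graph with a source and a sink, whose edges may carry literals, such that no path from source to sink mentions a variable twice. It accepts the assignments that satisfy some such path, and its size is the number of nodes.

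All learners may be randomized and may ask membership queries, that is, ask for the value of the target on any input. They are given bounds on the size of the target and on the length of examples. Unless stated otherwise, hypotheses may have any form that can be evaluated in polynomial time. For $k$-tape automata, polynomials may depend on $k$.

A \emph{PAC learner}~\cite{Valiant} also receives labelled examples from an arbitrary distribution. With probability at least $1-\eta$ it must output a hypothesis of error at most $\epsilon$. Polynomial time includes polynomial dependence on $1/\epsilon$ and $1/\eta$.

An \emph{exact learner} instead asks equivalence queries~\cite{Angluin88}. The teacher either confirms the hypothesis or returns an input on which it is wrong. Against every teacher, the learner must obtain a confirmation with probability at least $3/4$.

An exact learner running in time $T$ gives a PAC learner for $\epsilon=1/4$ and $\eta=1/3$ with no additional membership queries. Each equivalence query is replaced by a test on $O(\log T)$ random examples, so that the probability of ever confirming a hypothesis of error above $1/4$ is at most $1/12$. Our conditional lower bounds use only these values of $\epsilon$ and $\eta$, so they apply to both kinds of learner.

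By \emph{pseudorandom functions in $\mathrm{NC}^1$} we mean the following assumption. There are an integer $a$ and, for each $\lambda$, a distribution on functions $F:\{0,1\}^\lambda\to\{0,1\}$ with circuits of fan-in two and depth at most $a\log_2\lambda$, such that no randomized polynomial-time algorithm with oracle access distinguishes $F$ from a uniformly random function with non-negligible advantage. This follows, for example, from the decisional Diffie--Hellman assumption~\cite{NR}.

We use two facts about circuits. A circuit of fan-in two and depth $d$ has a program of width $5$ with at most $4^d$ steps~\cite{Barrington}. A Boolean formula of size $s$ has an equivalent formula of depth $O(\log s)$~\cite{Spira}.

The results are as follows. The first says that reading each variable only once, in an unknown order, gives the learner no advantage.

\begin{theorem}\label{thm:equiv}
For polynomial-time PAC learning with membership queries:
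\begin{enumerate}
\item ordered programs are learnable if and only if all branching programs are;
\item ordered programs of width $11$ are learnable if and only if all Boolean formulas are;
\item if ordered programs of width $4$ are learnable, then so are CNF formulas.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hard}
If pseudorandom functions exist in $\mathrm{NC}^1$, then ordered programs of width $11$ have no polynomial-time PAC or exact learner. The same therefore holds for read-once branching programs.
\end{theorem}

\begin{theorem}\label{thm:tapes}
Fix $k\ge2$ and consider deterministic $k$-tape automata.
\begin{enumerate}
\item If pseudorandom functions exist in $\mathrm{NC}^1$, then for no $\alpha>0$ is there a polynomial-time PAC or exact learner that asks $O((n+L)^{k-1-\alpha})$ membership queries.
\item There is an exact learner running in time $(n(L+1)^k)^{O(1)}$, where the constant in the exponent does not depend on $k$.
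\end{enumerate}
\end{theorem}

The second part extends Yokomori's result in a direct way. It is included to show that the first part has the right order of growth.

\begin{theorem}\label{thm:queries}
Fix $w\ge5$ and consider exact learning of ordered programs of width $w$ on $N$ variables, with no limit on running time.
\begin{enumerate}
\item For infinitely many $N$, every learner whose hypotheses are nondeterministic read-once programs needs $2^{\Omega(\sqrt N)}$ queries or a hypothesis of size $2^{\Omega(\sqrt N)}$.
\item Some learner asks $2^{O(\sqrt{N\log N})}$ queries and uses ordered programs of size $2^{O(\sqrt{N\log N})}$ as hypotheses.
\end{enumerate}
\end{theorem}

\section{Construction}

All lower bounds come from one kind of object.

\begin{definition}
A \emph{disguise} of $g:\{0,1\}^\ell\to\{0,1\}$ with \emph{leak} $\delta$ consists of a fixed injective encoding $E$ and a random machine $A$ such that
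\begin{enumerate}
\item $A(E(x))=g(x)$ for every $x$ and every outcome of $A$;
\item $\Pr[A(z)=1]\le\delta$ for every input $z$ outside the image of $E$.
\end{enumerate}
\end{definition}

The encodings below only repeat the bits of $x$ in a fixed pattern. They can be computed, recognised and inverted in time polynomial in their length.

\begin{lemma}\label{lem:groups}
Let $g$ have a program of width $w$ that reads each variable at most $t$ times, and let $r\ge2$. Then $g$ has a disguise with leak $2^{1-r}$ by ordered programs of width $2w+1$ on $\ell tr$ variables. The encoding depends only on $\ell$, $t$ and $r$.
\end{lemma}

\begin{proof}
Append steps that leave the state unchanged, until every variable is read exactly $t$ times. The encoding $E$ writes $tr$ copies of each $x_i$. For each $i$, split the positions of these copies uniformly at random into $t$ numbered groups of size $r$.

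The machine $A$ follows the given program. In place of the $j$-th reading of $x_i$, it reads the whole $j$-th group of $x_i$. It remembers the first bit of the group and compares the other bits with it. If one differs, $A$ enters a rejecting state $\bot$ and stays there. Otherwise it performs the original step with the common value. Every position is read once. Apart from $\bot$, a state consists of an original state and one bit, so the width is $2w+1$. Clearly $A(E(x))=g(x)$.

Let $z$ be outside the image of $E$. Then the copies of some $x_i$ take both values in $z$. Let $S$ be the set of those carrying the less frequent value, so that $1\le|S|\le tr/2$, and fix $p\in S$. If $A$ accepts $z$, then the group of $p$ lies inside $S$. The other $r-1$ members of this group form a uniform subset of the remaining $tr-1$ copies. Hence
\[
\Pr[A(z)=1]\le\left(\frac{|S|-1}{tr-1}\right)^{r-1}\le 2^{1-r}. \qedhere
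\]
\end{proof}

In two cases the same construction needs fewer states. If the program has a rejecting state that is never left, we identify it with $\bot$ and obtain width $2w-1$.

If $g$ is a CNF formula, we evaluate the clauses in turn and enter $\bot$ when one fails. Inside the group of a literal, three other states suffice:
\begin{enumerate}
\item the literal is true;
\item the literal is false and the clause is already satisfied;
\item the literal is false and the clause is not yet satisfied.
\end{enumerate}
The appended groups need only two states besides $\bot$. So CNF formulas have disguises of width $4$.

With a fixed number of tapes we cannot choose arbitrary groups, because each tape must be read from left to right. We shift the tapes by secret amounts instead. The shifts leave incomplete groups near the first and last copies of a variable, and these would be easy to guess. We therefore let the variables start and end at different places, so that the finite control can guard them one at a time.

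\begin{lemma}\label{lem:shifts}
Let $g$ have a program of width $w$ with $R$ steps, and let $k,D\ge2$. Put $L_0=\ell(\ell D+R+1)$. Then $g$ has a disguise with leak $D^{-(k-1)}$ by deterministic $k$-tape automata with at most $4wkL_0+k+1$ states. Each tape of $E(x)$ has $L_0$ bits, and $E$ depends only on $\ell$, $R$, $D$ and $k$.
\end{lemma}

\begin{proof}
By inserting steps that leave the state unchanged, we may assume that the program makes $R$ sweeps, each reading $x_1,\dots,x_\ell$ in this order. Put $M=\ell D+R$.

Every tape has one cell $(p,i)$ for each $1\le i\le\ell$ and $iD\le p\le iD+M$. The cells are arranged in lexicographic order. In $E(x)$ the cell $(p,i)$ holds $x_i$ on every tape.

Choose shifts $d_1,\dots,d_k$ independently and uniformly from $\{0,\dots,D-1\}$. The \emph{group} $(\tau,i)$ consists of the cell $(\tau+d_j,i)$ of tape $j$, for those $j$ for which this cell exists. We call $\tau$ its \emph{round}. The automaton reads the groups in lexicographic order, which takes each head from left to right over its whole tape. The group $(\tau,i)$ has all $k$ cells whenever
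\begin{equation}\label{eq:full}
iD\le\tau\le M+(i-1)D+1 .
\end{equation}
Define two windows of rounds for $x_i$:
\begin{equation*}
\begin{split}
\text{opening: }&(i-1)D<\tau\le iD,\\
\text{closing: }&M+(i-1)D<\tau\le M+iD.
\end{split}
\end{equation*}
The $2\ell$ windows are pairwise disjoint. The opening window of $x_i$ contains the first round of~(\ref{eq:full}), and its closing window contains the last one. Every cell of $x_i$ is read in one of these two windows or in a round satisfying~(\ref{eq:full}).

The automaton does three things.
\begin{enumerate}
\item It checks that all cells of each group are equal.
\item For each $i$ and each of its two windows, it checks that all cells of $x_i$ read during that window are equal.
\item In the rounds $\ell D<\tau\le M$ it runs the $R$ sweeps of the program on the values of the groups. These rounds satisfy~(\ref{eq:full}) for every $i$.
\end{enumerate}
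If all checks pass and the program accepts, it reads the $k$ end markers and accepts. Tapes of any other length are rejected. Besides the number of cells read, the automaton stores a state of the program, one bit for the current group and one bit for the current window. This gives the bound on states, and $A(E(x))=g(x)$.

Now let $z$ have tapes of the right length and lie outside the image of $E$. Fix a variable $x_i$ whose cells in $z$ are not all equal, and let $s_j(p)$ be the content of the cell $(p,i)$ on tape $j$.

Suppose that $A$ accepts $z$. For $\tau$ in the range~(\ref{eq:full}), let $v(\tau)$ be the value of the group $(\tau,i)$. Extend $v$ to smaller $\tau$ by its first value and to larger $\tau$ by its last value. The first two checks give
\[
s_j(p)=v(p-d_j)\qquad\text{for all } j \text{ and } p .
\]
So $v$ is not constant. Let $\tau^*$ be the first round at which it changes. This round satisfies~(\ref{eq:full}) and exceeds $iD$. Consequently every $s_j$ changes as well, and its first change is at $p_j=\tau^*+d_j$.

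The numbers $p_j$ are determined by $z$ alone. Acceptance thus forces $d_j-d_1=p_j-p_1$ for $j=2,\dots,k$, which has probability at most $D^{-(k-1)}$.
\end{proof}

\section{Inference algorithms}

We first prove part 2 of Theorem~\ref{thm:tapes}. As in~\cite{Yokomori}, the hypotheses are nondeterministic multitape automata. Let $\mathcal R$ be the set of accepted tuples, with end markers included. Tuples are concatenated tape by tape, and $\sigma_j$ denotes the tuple with the symbol $\sigma$ on tape $j$ and nothing else. A tuple with misplaced markers is outside $\mathcal R$ and needs no query.

A tuple $p$ \emph{represents} a state $q$ if the target, run on $p$, consumes all of $p$ and is then in $q$. In that case $ps\in\mathcal R$ exactly when $s$ is accepted from $q$.

The learner keeps a set $P$ of tuples, which initially contains only the empty tuple. The hypothesis has states $P$, starts in the empty tuple and accepts in $P\cap\mathcal R$. It has every transition $(p,\sigma_j,p')$ that has not yet been forbidden. Call a transition \emph{sound} if $p's\in\mathcal R$ implies $p\sigma_js\in\mathcal R$ for all $s$. Only unsound transitions will be forbidden. A counterexample $z$ is handled according to its kind.

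\begin{enumerate}
\item The hypothesis accepts $z\notin\mathcal R$. Take an accepting path $p_0,\dots,p_m$, and let $s_i$ be the part of $z$ left unread at $p_i$. Then $p_0s_0\notin\mathcal R$ and $p_ms_m\in\mathcal R$. Membership queries find an $i$ with $p_is_i\notin\mathcal R$ and $p_{i+1}s_{i+1}\in\mathcal R$. The transition taken there is unsound, and we forbid it.

\item The hypothesis rejects $z\in\mathcal R$. We add to $P$ all tuples of prefixes of the tapes of $z$. Every transition of the target gives a sound transition between any representatives of its two ends. So some state on the run of $z$ had no representative in $P$, or else $z$ would have been accepted. Now it has one.
\end{enumerate}

The second case occurs at most $n$ times, so $|P|\le1+n(L+1)^k$. The first case occurs at most $3k|P|^2$ times. An accepting path is found by searching a graph with at most $|P|(L+1)^k$ vertices. This gives the stated time.

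Next we prove part 2 of Theorem~\ref{thm:queries}. Let $f$ be the target, and put
\[
K=w^w,\quad b=\left\lceil\sqrt{N/\log N}\right\rceil,\quad m=\lceil N/b\rceil .
\]
For every set $B$ of at most $b$ variables, the learner keeps an initially empty list of \emph{contexts}, which are assignments to the other variables. Two assignments to $B$ are in the same class if they give equal values of $f$ in every listed context. A set is discarded when it has more than $K$ classes.

A set of variables that are consecutive in the order of the target is never discarded. Indeed, an assignment to it induces a map on the $w$ states, and assignments inducing the same map agree in every context. So the variables can always be partitioned into at most $m$ sets that have not been discarded. The learner finds such a partition by exhaustive search and picks a representative of every class.

Let $z^*$ be obtained from $z$ by replacing its restriction to each part with the representative of its class. The hypothesis is $h(z)=f(z^*)$. It is determined by at most $K^m$ membership queries. It has an ordered program of width at most $K^m2^b$, which reads the parts in turn and remembers their classes.

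A counterexample satisfies $f(z)\ne f(z^*)$. We pass from $z$ to $z^*$ one part at a time and find a replacement that changes $f$. This gives a context separating two assignments of one class, and we add it to the list of that part. The update costs at most $m+1+2^b$ queries.

Each set is refined at most $K$ times, so there are at most $K(N+1)^b$ counterexamples. The number of queries and the size of hypotheses are therefore
\[
2^{O(b\log N+m)}=2^{O(\sqrt{N\log N})}.
\]

\section{Proof of the lower bounds}

Given a disguise of $g$, define $G(E(x))=g(x)$, and $G(z)=0$ outside the image of $E$. The function $G$ does not depend on the secret groups or shifts, and it can be evaluated with at most one query to $g$.

\begin{lemma}\label{lem:couple}
Consider an experiment that evaluates an oracle at most $Q$ times and whose other data and random choices are independent of $A$. Its runs with the oracles $G$ and $A$ coincide except with probability at most $Q\delta$.
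\end{lemma}

\begin{proof}
Fix everything except $A$ and run the experiment with $G$. This fixes at most $Q$ inputs. On each of them $A$ differs from $G$ with probability at most $\delta$. If it differs on none, the two runs are identical.
\end{proof}

Examples $(E(x),g(x))$ are independent of $A$ and are correctly labelled for every outcome of $A$. So only membership queries need to be counted when the lemma is applied to a PAC learner.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Suppose that we have a PAC learner for ordered programs of width $2w+1$. Let an unknown $g$ have a program of width $w$ with at most $t$ steps. We use the encoding of Lemma~\ref{lem:groups}, which requires no knowledge of this program. Run the learner with error $\epsilon$ and failure probability $\eta/2$. Turn each example $(x,g(x))$ into $(E(x),g(x))$, and answer membership queries by $G$. If the learner returns $h$, return $h\circ E$. The run is cut off at the learner's time bound.

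The number $Q$ of queries is polynomial in $\ell,t,r,w,1/\epsilon$ and $1/\eta$. So some $r$ logarithmic in the remaining parameters satisfies $Q2^{1-r}\le\eta/2$. If the queries were answered by $A$, this would be a legal run on an ordered program, and $h\circ E$ would have error at most $\epsilon$ with probability at least $1-\eta/2$. By Lemma~\ref{lem:couple}, the actual run succeeds with probability at least $1-\eta$.

A branching program with $s$ nodes allows $w=t=s$. A formula of size $s$ allows $w=5$ and $t=s^{O(1)}$. For CNF formulas we use the disguise of width $4$. This proves the three forward implications.

The converse in part 1 holds because ordered programs are branching programs. For the converse in part 2, a program of constant width has a formula of polynomial size, obtained by composing the maps of its steps along a balanced binary tree.
\end{proof}

The next lemma is the usual argument that pseudorandom functions cannot be learned~\cite{Valiant}, applied through a disguise.

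\begin{lemma}\label{lem:prf}
Suppose that the functions of a pseudorandom family have disguises of polynomial size in a class of machines, with a common encoding as above and leak $\delta(\lambda)$. Then no polynomial-time PAC learner for this class, run with $\epsilon=1/4$ and $\eta=1/3$, has a bound $Q$ on its membership queries such that $Q\delta\le1/3$ for all large $\lambda$.
\end{lemma}

\begin{proof}
We turn such a learner into a distinguisher with oracle $F$. Give the learner examples $(E(x),F(x))$ for uniform $x$, answer its queries by the function $G$ built from $F$, and enforce its bounds on time and queries. Then draw $\lambda$ fresh uniform points. Accept if the learner has returned a hypothesis $h$ and $h\circ E$ agrees with $F$ on at least $5/8$ of them.

If $F$ belongs to the family, then by Lemma~\ref{lem:couple} the hypothesis has error at most $1/4$ with probability at least $2/3-Q\delta\ge1/3$. The distinguisher accepts with probability at least $1/3-o(1)$.

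If $F$ is uniformly random, then with probability $1-o(1)$ the fresh points are distinct and have not been queried before. Their values are then independent fair bits, so the distinguisher accepts with probability $o(1)$. This contradicts pseudorandomness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Every function of the family has a program of width $5$ with $\lambda^{2a}$ steps. Lemma~\ref{lem:groups} with $r=\lambda$ gives disguises of width $11$, polynomial size and leak $2^{1-\lambda}$. Every polynomial $Q$ satisfies $Q2^{1-\lambda}\le1/3$ for large $\lambda$, so Lemma~\ref{lem:prf} applies.
\end{proof}

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:tapes}]
We may assume $\alpha<1$. Choose an integer $c>(2a+2)k/\alpha$. Apply Lemma~\ref{lem:shifts} with $\ell=\lambda$, $w=5$, $R=\lambda^{2a}$ and $D=\lambda^c$. Then $n+L=O(\lambda^{2a+2}D)$, which is polynomial in $\lambda$. If $Q=O((n+L)^{k-1-\alpha})$, then
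\[
Q\delta=QD^{-(k-1)}=O\big(\lambda^{(2a+2)k-c\alpha}\big)=o(1).
\]
This contradicts Lemma~\ref{lem:prf}.
\end{proof}

For the last bound, the teacher pretends that the target is $G$, which no small hypothesis can express. Adversaries of this type are standard~\cite{HPRW}, as is the use of codes in lower bounds for branching programs~\cite{Jukna}. The disguise is what makes the teacher's answers true of a target of constant width.

\begin{proof}[Proof of part 1 of Theorem~\ref{thm:queries}]
We use the following result of Gallager~\cite{Gallager}. There are an integer $t$ and constants $\rho,\gamma>0$ such that, for infinitely many $\ell$, some system of parity checks on $\ell$ bits has these properties: every bit occurs in at most $t$ checks, there are at least $2^{\rho\ell}$ solutions, and distinct solutions differ in more than $\gamma\ell$ places.

Let $g$ be the indicator of the solutions. A program evaluates the checks in turn, using two states for the current parity and one rejecting state that is never left. Lemma~\ref{lem:groups} with $r=\ell$, together with the remark after it, gives a disguise of width $5$ on $N=t\ell^2$ variables with leak $2^{1-\ell}$. The function $G$ accepts at least $2^{\rho\ell}$ inputs, and any two of them differ in more than $d=\lfloor\gamma N\rfloor$ places. We take $\ell$ large enough that $d\ge1$.

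First we show that every nondeterministic read-once program for $G$ is large. Let it have $s$ nodes, and choose an accepting path for each accepted input. Such a path reads all $N$ variables, since otherwise two accepted inputs would differ in one place. Cut each path into $m=\lceil N/d\rceil$ segments, with $d$ literals in every segment except possibly the last.

Suppose that the paths of $z$ and $z'$ are cut at the same nodes. Replace one segment of the first path with the corresponding segment of the second. The result is a path from source to sink with $N$ literals, so it reads every variable exactly once. The two segments therefore read the same variables. The new path accepts an input within distance $d$ of $z$, which must be $z$ itself. Hence $z$ and $z'$ agree on every segment, and $z=z'$. It follows that $s^m\ge2^{\rho\ell}$. Since $m=O(1)$, we obtain
\[
s\ge s_0:=2^{\rho\ell/m}=2^{\Omega(\ell)}.
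\]

Now consider a learner that asks at most $Q$ queries and whose hypotheses have size below $s_0$. Each hypothesis $h$ differs from $G$. Let $z_h$ be the lexicographically first input on which it does. The teacher for the target $A$ returns $z_h$ whenever this is a true counterexample, and otherwise gives any legal answer.

Compare this with the run in which membership queries are answered by $G$ and every hypothesis $h$ is answered by $z_h$. That run is independent of $A$, involves at most $Q$ inputs, and contains no confirmation. With probability at least $1-Q2^{1-\ell}$, the machine $A$ agrees with $G$ on all these inputs, and the two runs coincide.

The learner must succeed with probability at least $3/4$ for every $A$, so $Q2^{1-\ell}\ge3/4$. As $\ell=\sqrt{N/t}$, both $Q$ and $s_0$ are $2^{\Omega(\sqrt N)}$.
\end{proof}

\section{Conclusions}

A deterministic machine allows the learner to cut two examples at points where the states agree and to exchange their remainders. This helps only if such cuts can be found. On two tapes, the setting of locally prefix-preserving transducers, there are quadratically many candidates and all can be tried. On $k$ tapes there are at most $(L+1)^k$. Assuming pseudorandom functions in $\mathrm{NC}^1$, an exponent linear in $k$ cannot be avoided, and for read-once branching programs no polynomial bound remains even at constant width. The latter conclusion extends to every representation of Boolean functions into which ordered programs translate with polynomial growth.

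The hard examples are highly repetitive, so our results say nothing about learning under the uniform distribution. We also leave open the smallest width at which hardness begins, and the factor $\sqrt{\log N}$ between the two exponents in Theorem~\ref{thm:queries}.

\begin{thebibliography}{99}

\bibitem{RPNI} J. Oncina and P. Garc\'ia, ``Inferring regular languages in polynomial updated time,'' in \emph{Pattern Recognition and Image Analysis}, World Scientific, 1992.

\bibitem{OSTIA} J. Oncina, P. Garc\'ia and E. Vidal, ``Learning subsequential transducers for pattern recognition interpretation tasks,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 15, 1993.

\bibitem{Angluin87} D. Angluin, ``Learning regular sets from queries and counterexamples,'' \emph{Information and Computation}, vol. 75, 1987.

\bibitem{MD} A. Mendoza-Drosik, ``Nondeterministic functional transducer inference algorithm,'' arXiv preprint, November 2020.

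\bibitem{RS} M. O. Rabin and D. Scott, ``Finite automata and their decision problems,'' \emph{IBM J. Research and Development}, vol. 3, 1959.

\bibitem{BFR} E. Burjons, F. Frei and M. Raszyk, ``From finite-valued nondeterministic transducers to deterministic two-tape automata,'' arXiv:2005.13710.

\bibitem{Yokomori} T. Yokomori, ``Learning two-tape automata from queries and counterexamples,'' \emph{Mathematical Systems Theory}, vol. 29, 1996.

\bibitem{Bshouty} N. H. Bshouty, ``Exact learning Boolean functions via the monotone theory,'' \emph{Information and Computation}, vol. 123, 1995.

\bibitem{RW} V. Raghavan and D. Wilkins, ``Learning $\mu$-branching programs with queries,'' in \emph{Proc. COLT}, 1993.

\bibitem{GG} R. Gavald\`a and D. Guijarro, ``Learning ordered binary decision diagrams,'' in \emph{Proc. ALT}, 1995.

\bibitem{BDGT} V. Bhargava, P. Dutta, S. Ghosh and A. Tengse, ``The complexity of order-finding for ROABPs,'' arXiv preprint, 2024.

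\bibitem{AK} D. Angluin and M. Kharitonov, ``When won't membership queries help?'' \emph{J. Computer and System Sciences}, vol. 50, 1995.

\bibitem{PW} L. Pitt and M. K. Warmuth, ``Prediction-preserving reducibility,'' \emph{J. Computer and System Sciences}, vol. 41, 1990.

\bibitem{Valiant} L. G. Valiant, ``A theory of the learnable,'' \emph{Communications of the ACM}, vol. 27, 1984.

\bibitem{Angluin88} D. Angluin, ``Queries and concept learning,'' \emph{Machine Learning}, vol. 2, 1988.

\bibitem{NR} M. Naor and O. Reingold, ``Number-theoretic constructions of efficient pseudo-random functions,'' \emph{J. ACM}, vol. 51, 2004.

\bibitem{Barrington} D. A. Barrington, ``Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$,'' \emph{J. Computer and System Sciences}, vol. 38, 1989.

\bibitem{Spira} P. M. Spira, ``On time-hardware complexity tradeoffs for Boolean functions,'' in \emph{Proc. 4th Hawaii International Conference on System Sciences}, 1971.

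\bibitem{HPRW} L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins, ``How many queries are needed to learn?'' \emph{J. ACM}, vol. 43, 1996.

\bibitem{Jukna} S. Jukna, ``A note on read-$k$ times branching programs,'' \emph{RAIRO Theoretical Informatics and Applications}, vol. 29, 1995.

\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\end{thebibliography}

\end{document}
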